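\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\rel}{\operatorname{rel}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Asymptotically Optimal Perturbation Formulas\\ for Kernel Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The leading eigenvectors of a large kernel matrix are often estimated from those of a cheaper matrix, or from a few of its columns. Mitz and Shkolnisky gave two truncated perturbation formulas for this task. Their error bounds are asymptotic, sum over the unknown part of the spectrum, and require simple eigenvalues. We assume that an interval containing the unknown eigenvalues is available, and average the eigenvectors of two Nystr\"om approximations shifted to the ends of this interval. We prove that no method using the same matrix-vector products has a smaller worst-case error, up to an explicit factor that tends to one as the data become accurate. This yields perturbation formulas of every order, with non-asymptotic error bounds that do not depend on the dimension and have a sharp leading constant. Repeated and crossing eigenvalues are allowed. We also show that the Nystr\"om eigenvectors are within a factor of two of the optimum, and that this factor is asymptotically attained.
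\end{abstract}

\section{Introduction}

Spectral clustering, Laplacian eigenmaps and many other kernel methods represent a dataset by a few leading eigenvectors of an $n\times n$ kernel matrix. For large $n$, each product with this matrix is expensive, and it may be too costly even to form all of its entries. It is therefore important to extract as much as possible from the products or columns that have been computed.

The standard tool is the Nystr\"om method~\cite{WS}, which has many variants, including ones that shift the spectrum~\cite{Wang}. Most of its analysis concerns the error in the matrix, but eigenpairs have recently received more attention. Bhattacharjee, Musco and Rutkowski~\cite{BMR} determine, up to logarithmic factors, how many random columns give small eigenvector residuals. Nakatsukasa and Tang~\cite{NT} fix a subspace and prove that the Nystr\"om method extracts more accurate leading eigenvalues from it than the Rayleigh--Ritz method. For eigenvectors, they observe a similar advantage numerically. Sharp bounds for the Ritz vectors themselves appear in~\cite{Nak}.

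A closely related task is to update a partial eigendecomposition after a perturbation. Extending the rank-one updates of~\cite{MSS}, Mitz and Shkolnisky~\cite{MS} derived a first-order and a second-order formula that need only the $m$ leading eigenpairs of the unperturbed matrix. They bounded the error in each eigenvector and showed that the Nystr\"om method is a special case. They left degenerate eigenvalues and crossovers untreated. Since then, Hrobat and Nakatsukasa~\cite{HN} have given non-asymptotic remainders for the classical expansion, whose terms involve the entire unperturbed matrix, and Eini et al.~\cite{Eini} have developed projection methods for the update problem. To our knowledge, the smallest eigenvector error attainable from such data has not been determined.

We make three contributions. First, we determine this error up to a factor tending to one, for any given set of products, and attain it with a simple formula (Proposition~\ref{prop:opt}). Second, we deduce perturbation formulas of every order $q$ (Proposition~\ref{prop:order}). For $q=1,2$, they improve Propositions~3.1--3.3 of~\cite{MS} within the same operation counts. Their leading constant is best possible, and together with Proposition~\ref{prop:cluster} they cover degenerate eigenvalues and crossovers. Third, we prove a worst-case guarantee for the Nystr\"om eigenvectors advocated in~\cite{NT}, and show that our formula halves their worst-case error when $m$ products are used. Our method needs an interval containing the unwanted eigenvalues, where~\cite{MS} needs a single estimate of them.

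Section~\ref{sec:prelim} recalls the methods and results on which we build. Section~\ref{sec:two} introduces the two-shift formula and states its optimality. Section~\ref{sec:order} derives the perturbation formulas, and Section~\ref{sec:nys} turns to kernel matrices and the Nystr\"om method. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:summary} concludes. The proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prelim}

This section reviews the shifted Nystr\"om approximation, the formulas of~\cite{MS}, and a classical result on polynomial approximation.

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\lambda_k(B)$ for the $k$th largest eigenvalue of a symmetric matrix $B$. Errors are measured by $\sin\angle$ for vectors, and by $\norm{\sin\Theta}_F$ for column spaces, where $\Theta$ holds the principal angles. Both satisfy the triangle inequality. For $x,y>0$, we put $\rel(x,y)=|x-y|/\max(x,y)$. A minimum of such relative distances over an empty set is taken to be $1$.

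\subsection{The Nystr\"om method and its shifts}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric, with eigenvalues $s_1\ge\dots\ge s_n$ and orthonormal eigenvectors $w_1,\dots,w_n$. Let $S\in\mathbb{R}^{n\times l}$ have orthonormal columns. The Nystr\"om approximation with shift $\mu$ is
\begin{equation}\label{eq:nys}
A_\mu=\mu I+Y_\mu(S^TY_\mu)^{-1}Y_\mu^T,\qquad Y_\mu=(A-\mu I)S,
\end{equation}
whenever the inverse exists. It depends on $A$ only through $AS$, and satisfies $A_\mu S=AS$. The classical method has $\mu=0$, with $S$ consisting of columns of the identity.

The eigenvalues of $A_\mu$ other than $\mu$ are harmonic Ritz values, and they give Lehmann's optimal eigenvalue bounds~\cite{Leh,PPV,Bea}. The use of two-sided eigenvalue bounds to control eigenvectors goes back at least to Weinberger~\cite{Wein}. For Krylov subspaces, \eqref{eq:nys} corresponds to Gauss--Radau quadrature. Zimmerling, Druskin and Simoncini~\cite{ZDS} average Gauss and Gauss--Radau rules to approximate quadratic forms, which is the closest precedent we know for the averaging used below.

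\subsection{Truncated perturbation formulas}\label{sec:ms}

Let $A=A'+E$, where $A'$ and $E$ are symmetric. Denote by $(t_i,v_i)$ the orthonormal eigenpairs of $A'$ in descending order, and let $V=[v_1,\dots,v_m]$. For distinct eigenvalues and a parameter $\mu$, the first-order formula of~\cite{MS} approximates $w_i$ by
\begin{equation}\label{eq:ms}
v_i+\sum_{k\le m,\,k\ne i}\frac{\langle Ev_i,v_k\rangle}{t_i-t_k}v_k+\frac{r_i}{t_i-\mu},\qquad r_i=(I-VV^T)Ev_i .
\end{equation}
The second-order formula adds $(A'-\mu I)r_i/(t_i-\mu)^2$. By Propositions~3.1 and~3.2 of~\cite{MS}, the error of the formula of order $q\in\{1,2\}$ is at most
\begin{equation}\label{eq:msbound}
\frac{\sum_{k>m}|t_k-\mu|^q}{(t_i-t_{m+1})\,|t_i-\mu|^q}\,\norm{E}+O(\norm{E}^2).
\end{equation}
The constant in the remainder is not uniform as $t_i$ approaches another eigenvalue. If $t_k=\mu$ for all $k>m$, the two formulas coincide and have error $O(\norm{E}^2)$.

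\subsection{Polynomial approximation of the resolvent}

Let $a<b<t$ and $d\ge0$. By a theorem of Chebyshev (see~\cite{Mei}), the error of the best uniform approximation of $x\mapsto1/(t-x)$ on $[a,b]$ by polynomials of degree at most $d$ is
\begin{equation}\label{eq:cheb}
\cE_d(t;a,b)=\frac{(b-a)\,\rho^d}{2(t-a)(t-b)}=\frac{2\rho^{d+1}}{(1+\rho)^2(t-b)},\qquad
\rho=\rho(t;a,b)=\frac{\sqrt{t-a}-\sqrt{t-b}}{\sqrt{t-a}+\sqrt{t-b}} .
\end{equation}
In particular, $\cE_d$ decreases in $t$, and $\cE_0\,\cE_{2d}=\cE_d^2$.

\section{The two-shift formula}\label{sec:two}

In this section, we ask how well $w_1,\dots,w_m$ can be recovered from $S$ and $AS$, where $m\le l<n$ and $S$ is arbitrary. We are also given numbers $a<s_n$ and $b>s_{m+1}$. A symmetric matrix $B$ is \emph{admissible} if it agrees with this information, that is, if
\begin{equation*}
BS=AS,\qquad a<\lambda_n(B),\qquad \lambda_{m+1}(B)<b .
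\end{equation*}
Let $w_i(B)$ be its $i$th eigenvector. As is customary in optimal recovery~\cite{GW,MR}, we define
\begin{equation*}
\err_i(y)=\sup_{B\text{ admissible}}\sin\angle\big(w_i(B),y\big),\qquad \opt_i=\inf_{y\ne0}\err_i(y).
\end{equation*}
No method that sees only these data can guarantee an error below $\opt_i$, whatever its running time.

Let $N=Y_a^TY_b=S^T(A-aI)(A-bI)S$. We assume throughout that the data detect $m$ eigenvalues above $b$, in the sense that
\begin{equation}\label{eq:weak}
\lambda_m(N)>0 .
\end{equation}
For lower bounds we use the condition
\begin{equation}\label{eq:strong}
\lambda_m(S^TAS)>b,
\end{equation}
which implies~\eqref{eq:weak} because $N=Y_b^TY_b+(b-a)(S^TAS-bI)$. Consider the two $l\times l$ eigenvalue problems
\begin{equation}\label{eq:pencils}
Nc=\alpha\,Y_a^TY_ac,\qquad\qquad Y_b^TY_bc=\beta\,Nc .
\end{equation}
Denote their $m$ largest eigenvalues by $\alpha_1\ge\dots\ge\alpha_m$ and $\beta_1\ge\dots\ge\beta_m$. Let $w_i^a=Y_ac$ and $w_i^b=Y_bc$ be the corresponding vectors, with each family chosen orthonormal. Finally, let $g(x)=(x-b)/(x-a)$, an increasing bijection from $(a,\infty)$ onto $(-\infty,1)$. The next proposition is a form of Lehmann's bounds and is not new.

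\begin{proposition}[Eigenvalue enclosures]\label{prop:encl}
Each problem in~\eqref{eq:pencils} has $m$ positive and $l-m$ negative eigenvalues, and every admissible $B$ satisfies
\begin{equation*}
\alpha_i\le g(\lambda_i(B))\le\beta_i,\qquad 1\le i\le m .
\end{equation*}
If~\eqref{eq:strong} holds, then $\beta_1<1$. In that case, with $s_i^a=g^{-1}(\alpha_i)$ and $s_i^b=g^{-1}(\beta_i)$, the pairs $(s_i^a,w_i^a)$ and $(s_i^b,w_i^b)$ are the $m$ leading eigenpairs of $A_a$ and $A_b$, and the other eigenvalues of these matrices lie in $[a,b]$.
\end{proposition}

We define the \emph{two-shift formula} by
\begin{equation}\label{eq:two}
\widetilde w_i=\frac12\Big(w_i^a+\frac{w_i^b}{\langle w_i^a,w_i^b\rangle}\Big).
\end{equation}
Its accuracy is governed by the relative widths and the relative gaps of the enclosures,
\begin{equation*}
\eta_i=\frac{\beta_i}{\alpha_i}-1,\qquad \eta=\prod_{k=1}^m(1+\eta_k)-1,\qquad \delta_i=\min_{k\le m,\,k\ne i}\rel(\alpha_i,\alpha_k).
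\end{equation*}
All of these can be computed from $S$ and $AS$ in $O(nl^2)$ operations. The following is our main result.

\begin{proposition}[Optimality of the two-shift formula]\label{prop:opt}
Let $1\le i\le m$, and suppose that $\delta_i>0$ and $\kappa=\eta/\delta_i\le1/20$. Then $\lambda_i(B)$ is simple for every admissible $B$, the vector~\eqref{eq:two} is well defined, and
\begin{equation}\label{eq:upper}
\err_i(\widetilde w_i)\le\frac{1+11\kappa}{2}\sqrt{\eta_i\Big(1+\frac{\eta}{\delta_i^2}\Big)} .
\end{equation}
If~\eqref{eq:strong} holds, then
\begin{equation}\label{eq:ratio}
\err_i(\widetilde w_i)\le(1+17\kappa)\opt_i .
\end{equation}
If in addition $n>2l$ or $l=m$, then
\begin{equation}\label{eq:lower}
\opt_i\ge\frac{1-6\kappa}{2}\sqrt{\eta_i}.
\end{equation}
\end{proposition}

Appendices~\ref{app:encl} and~\ref{app:opt} prove these two propositions. Inequality~\eqref{eq:ratio} holds separately for each value of the data $(S,AS)$. When $\eta\ll\delta_i^2$, the optimal error is $\frac12\sqrt{\eta_i}$ to leading order. The formula remains asymptotically optimal in the wider range $\eta\ll\delta_i$, which is the range needed when a perturbation splits a repeated eigenvalue.

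When the eigenvalues of $A$ itself are repeated or nearly so, we approximate invariant subspaces. Let $W$, $W_a$ and $W_b$ be the $n\times m$ matrices with columns $w_i$, $w_i^a$ and $w_i^b$. The block form of~\eqref{eq:two} is
\begin{equation*}
\widehat W=\tfrac12\big(W_a+W_b(W_a^TW_b)^{-1}\big).
\end{equation*}
For $J\subseteq\{1,\dots,m\}$, a subscript $J$ selects columns, and $\delta_J$ is the minimum of $\rel(\alpha_j,\alpha_k)$ over $j\in J$ and $k\in\{1,\dots,m\}\setminus J$.

\begin{proposition}[Repeated and clustered eigenvalues]\label{prop:cluster}
The matrix $\widehat W$ is well defined. With no assumption on the gaps among $s_1,\dots,s_m$,
\begin{equation}\label{eq:space}
\norm{\sin\Theta(W,\widehat W)}_F\le\tfrac12\sqrt{\eta(1+\eta)} .
\end{equation}
If $l=m$ and~\eqref{eq:strong} holds, no method can guarantee an error below $\frac12\sqrt{\eta/(1+\eta)}$ for all admissible matrices. Moreover, for any $l$ and any $J$ with $\delta_J>2\eta$,
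\begin{equation}\label{eq:cluster}
\norm{\sin\Theta(W_J,\widehat W_J)}_F\le\tfrac12\sqrt\eta+3\eta/\delta_J .
\end{equation}
\end{proposition}

See Appendix~\ref{app:cluster} for the proof.

\section{Perturbation formulas of every order}\label{sec:order}

We now return to the setting of Section~\ref{sec:ms}, and allow repetitions among $t_1\ge\dots\ge t_m$. Suppose that
\begin{equation}\label{eq:setting}
t_{m+1},\dots,t_n\in[a_0,b_0],\qquad \norm{E}<\varepsilon\le\frac{t_m-b_0}{4}.
\end{equation}
By Weyl's inequality, we may take $a=a_0-\varepsilon$ and $b=b_0+\varepsilon$. Let $q\ge1$ with $qm<n$, and let $S$ be an orthonormal basis of the range of $[V,AV,\dots,A^{q-1}V]$. The \emph{formula of order $q$} consists of~\eqref{eq:two} for this $S$, together with $\widetilde s_i=(s_i^a+s_i^b)/2$.

Since $A'V$ is known, the cost of all $m$ eigenpairs is
\begin{equation*}
O\big(qm\cdot\mathrm{nnz}(E)+(q-1)m\cdot\mathrm{nnz}(A')+q^2m^2n\big),
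\end{equation*}
where $\mathrm{nnz}$ counts nonzero entries. For $q=1$, the only product is $EV$, as in~\eqref{eq:ms}. For $q=2$, we use the products of the second-order formula of~\cite{MS} and one more block product with $E$.

To state the error bound, put $\bar b=b_0+3\varepsilon$, $\rho_i=\rho(t_i;a_0,\bar b)$, and
\begin{equation}\label{eq:ei}
e_i=\varepsilon\,\cE_{q-1}(t_i;a_0,\bar b)=\frac{2\rho_i^{\,q}}{(1+\rho_i)^2}\cdot\frac{\varepsilon}{t_i-\bar b},\qquad \bar e^2=\sum_{k=1}^me_k^2 .
\end{equation}
The gaps among the leading eigenvalues enter only through the perturbed matrix, by way of
\begin{equation}\label{eq:gamma}
\gamma_i=\min_{k\le m,\,k\ne i}\rel\big(g(s_i),g(s_k)\big)=\min_{k\le m,\,k\ne i}\frac{(b-a)\,|s_i-s_k|}{(\min(s_i,s_k)-a)(\max(s_i,s_k)-b)} .
\end{equation}

\begin{proposition}[Approximation of order $q$]\label{prop:order}
Under~\eqref{eq:setting}, condition~\eqref{eq:strong} holds, and for $1\le i\le m$,
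\begin{equation}\label{eq:apriori}
\eta_i\le4e_i^2,\qquad |s_i-\widetilde s_i|\le\varepsilon\rho_i^{\,q-1}e_i,\qquad \norm{\sin\Theta(W,\widehat W)}_F\le\bar e\,\exp(4\bar e^2).
\end{equation}
If $\bar e^2\le\gamma_i/100$, then
\begin{equation}\label{eq:main}
\sin\angle(w_i,\widetilde w_i)\le e_i\Big(1+\frac{50\bar e^2}{\gamma_i}\Big)\sqrt{1+\frac{5\bar e^2}{\gamma_i^2}}
\qquad\text{and}\qquad
\err_i(\widetilde w_i)\le\Big(1+\frac{75\bar e^2}{\gamma_i}\Big)\opt_i .
\end{equation}
\end{proposition}

\begin{proposition}[The constant is sharp]\label{prop:sharp}
Fix $a_0<b_0<t_m<\dots<t_1$, an index $i\le m$, an order $q$, and $n>2qm$. There are a matrix $A'$ and, for all small $\varepsilon$, perturbations $E$ satisfying~\eqref{eq:setting}, such that $\opt_i\ge(1-o(1))\,e_i$ as $\varepsilon\to0$.
\end{proposition}

These are proved in Appendices~\ref{app:order} and~\ref{app:sharp}. Full knowledge of $E$ does not help to distinguish admissible matrices. Indeed, if $B$ is admissible, then $B-E$ has the same $m$ leading eigenpairs and the same product with $S$ as $A'$, and its other eigenvalues are within $2\varepsilon$ of $[a_0,b_0]$.

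\begin{corollary}\label{cor:asym}
Fix $t_1,\dots,t_m,a_0,b_0,q$, and let $\varepsilon\to0$. The following hold with constants independent of $n$.
\begin{enumerate}
\item If $t_i$ is simple, then $\sin\angle(w_i,\widetilde w_i)\le(1+O(\varepsilon^2))e_i$ and $\err_i(\widetilde w_i)\le(1+O(\varepsilon^2))\opt_i$.
\item If $t_i$ is repeated, but $|s_i-s_k|\ge c\varepsilon$ for all $k\ne i$ and a fixed $c>0$, then $\sin\angle(w_i,\widetilde w_i)=O(e_i)$ and $\err_i(\widetilde w_i)\le(1+O(\varepsilon))\opt_i$.
\item If $a_0=b_0$, then $e_i=O(\varepsilon^{q+1})$ and $|s_i-\widetilde s_i|=O(\varepsilon^{2q+1})$.
\end{enumerate}
\end{corollary}

The first two items follow by inserting~\eqref{eq:gamma} and $\bar e=O((b-a)\varepsilon)$ into~\eqref{eq:main}. The third holds because $\rho_i=O(\varepsilon)$ when $a_0=b_0$. Thus, when $A'$ is a shifted matrix of rank $m$, our second-order formula has a cubic error, compared with the quadratic error in Proposition~3.3 of~\cite{MS}.

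We close this section by comparing leading coefficients. Take $[a_0,b_0]=[t_n,t_{m+1}]$ with $a_0<b_0$, and let $\rho=\rho(t_i;a_0,b_0)$. For every $\mu$,
\begin{equation*}
\max_{k>m}\frac{|t_k-\mu|}{|t_i-\mu|}\ge\frac{b_0-a_0}{2t_i-a_0-b_0}=\frac{2\rho}{1+\rho^2}.
\end{equation*}
Hence the largest term of the sum in~\eqref{eq:msbound} already exceeds $\lim e_i/\varepsilon$, by a factor of at least $2^{q-1}(1+\rho)^2/(1+\rho^2)^q>1$. If the unknown eigenvalues are equally spaced, the full sum exceeds it by a factor of order $n-m$ or more.

Part of this gain is elementary. Orthogonality allows the sum in~\eqref{eq:msbound} to be replaced by a maximum, and for $q=1$ and fixed gaps, a value of $\mu$ tuned to each $i$ reaches our leading coefficient. The explicit remainder, the treatment of close eigenvalues and the optimality do not follow in this way.

The classical Chebyshev estimate for block Krylov spaces~\cite{Saad} reduces the initial error by $2\rho^q/(1+\rho^{2q})$ in $q$ products. In~\eqref{eq:ei} this becomes $2\rho^q/(1+\rho)^2$. The gain is a factor between one and four, and by Proposition~\ref{prop:sharp} these products allow no more.

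\section{Kernel approximation and the Nystr\"om method}\label{sec:nys}

Let $K$ be a positive-definite kernel matrix, and let $K^s$ keep a symmetric subset of its entries and be zero elsewhere. Section~\ref{sec:order} applies to $A=K$ and $A'=K^s$ whenever~\eqref{eq:setting} holds. This gives versions of every order of the $l$-block, band and sparse schemes of~\cite{MS}.

We may also apply Section~\ref{sec:two} directly to $A=K$ with $a=0$. Then $w_i^a$ is the $i$th eigenvector of the usual Nystr\"om approximation $A_0$, and is computed without knowledge of $b$. The next proposition measures its distance from the optimum.

\begin{proposition}[The Nystr\"om method loses a factor of two]\label{prop:nys}
Assume~\eqref{eq:strong} and $\kappa=\eta/\delta_i\le1/20$. Then $\err_i(w_i^a)\le2\opt_i$. If $l=m$, then $\err_i(w_i^a)\ge(1-\kappa)\sqrt{\eta_i}$.
\end{proposition}

The first claim is an instance of the general factor-two bound for methods that interpolate the data~\cite{MR}. The second, with~\eqref{eq:upper}, shows that for $l=m$ and $\eta_i>0$, the ratio $\err_i(w_i^a)/\err_i(\widetilde w_i)$ tends to $2$ as $\eta/\delta_i^2\to0$.

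When $S$ samples columns, the two-shift formula reads the same entries of $K$ as the Nystr\"om method. Its error can then be bounded without assuming that the other entries are small.

\begin{proposition}[Column sampling]\label{prop:cols}
Let $S$ consist of $m$ columns of the identity, let $K^s=SS^TKSS^T$, and let $\sigma$ be the smallest singular value of $KS$. Take $a=0$ and $\lambda_{m+1}(K)<b<\sigma$. Then~\eqref{eq:weak} holds, and
\begin{equation*}
\sqrt{\eta_i}\le\frac{b}{\sigma-b}\,\min\Big\{1,\frac{\norm{K-K^s}}{\sigma}\Big\},\qquad 1\le i\le m .
\end{equation*}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:nys}. The last bound can be inserted into~\eqref{eq:upper}, \eqref{eq:space} and~\eqref{eq:cluster}. Since $\lambda_{m+1}(K)\le\norm{K-K^s}$, taking $b$ close to $\lambda_{m+1}(K)$ recovers the order $O(\norm{K-K^s}^2)$ of Proposition~5.2 in~\cite{MS}. The bound is also small whenever $b\ll\sigma$, even if $K-K^s$ is large.

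\section{Examples}\label{sec:examples}

This section illustrates the results on two examples that can be evaluated by hand.

First, let $m=l=1$, $a=0$, $b=1$, $S=(1,0,\dots,0)^T$ and $AS=(2,0.1,0,\dots,0)^T$. Then $\eta=1/404.01$, and $w_1^b$ is proportional to $(1,0.1,0,\dots,0)^T$. This vector is a limit of eigenvectors of admissible matrices (Appendix~\ref{app:cluster}), so $\err_1(y)\ge\sin\angle(w_1^b,y)$ for every $y$. This gives the first three rows below, and Proposition~\ref{prop:cluster} gives the last two.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Method & Worst-case error\\ \hline
Rayleigh--Ritz & $\ge0.0995$\\
Nystr\"om & $\ge0.0496$\\
Nystr\"om shifted to the midpoint $\mu=1/2$ & $\ge0.0330$\\
Two-shift formula & $\le0.02491$\\
Any method & $\ge0.02484$\\ \hline
\end{tabular}
\end{center}

Second, let $m=2$ and $A'=\diag(2+h,2-h,0)$. Let $E$ have a small fixed positive entry in positions $(1,2)$ and $(2,1)$, and zeros elsewhere. As $h\to0$, the direction returned for $w_1$ by both formulas of~\cite{MS} tends to $v_2$, whereas $w_1$ tends to $(v_1+v_2)/\sqrt2$. Their error therefore tends to $45^\circ$, however small $E$ is. Here $\eta=0$, and our first-order formula is exact.

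\section{Summary and future work}\label{sec:summary}

We showed that averaging two shifted Nystr\"om eigenvectors is an asymptotically optimal use of a given set of matrix-vector products. For the perturbation framework of~\cite{MS}, this gives formulas of every order with explicit, dimension-free bounds and a sharp leading constant, and it removes the assumption of simple eigenvalues.

Several questions remain. Our optimality statements concern the worst admissible matrix and a given $S$. They do not identify the best choice of $S$, and another method may be more accurate on a particular matrix. We proved that~\eqref{eq:space} is asymptotically optimal only for $l=m$, and we make no such claim for~\eqref{eq:cluster}. Finally, the analysis assumes exact arithmetic, and we have not tested the formula on real data.

\begin{thebibliography}{99}
\bibitem{Bea} C. Beattie. Harmonic Ritz and Lehmann bounds. \emph{Electron. Trans. Numer. Anal.}, 7:18--39, 1998.
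\bibitem{BMR} R. Bhattacharjee, C. Musco, and D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.
\bibitem{Eini} M. Eini, A. Karaaslanli, V. Kalantzis, and P. A. Traganitis. Subspace projection methods for fast spectral embeddings of evolving graphs. arXiv:2603.19439, 2026.
\bibitem{GW} M. Golomb and H. F. Weinberger. Optimal approximation and error bounds. In \emph{On Numerical Approximation}. University of Wisconsin Press, 1959.
\bibitem{HN} F. Hrobat and Y. Nakatsukasa. Matrix perturbation theory in the tangent space of isospectral matrices. arXiv:2602.22084, 2026.
\bibitem{Krein} M. G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. \emph{Mat. Sbornik}, 20, 1947.
\bibitem{Leh} N. J. Lehmann. Optimale Eigenwerteinschlie{\ss}ungen. \emph{Numer. Math.}, 5, 1963.
\bibitem{Mat} R. Mathias. Quadratic residual bounds for the Hermitian eigenvalue problem. \emph{SIAM J. Matrix Anal. Appl.}, 19, 1998.
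\bibitem{Mei} G. Meinardus. \emph{Approximation of Functions: Theory and Numerical Methods}. Springer, 1967.
\bibitem{MR} C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.
\bibitem{MSS} R. Mitz, N. Sharon, and Y. Shkolnisky. Symmetric rank-one updates from partial spectrum with an application to out-of-sample extension. arXiv:1710.02774, 2017.
\bibitem{MS} R. Mitz and Y. Shkolnisky. A perturbation-based kernel approximation framework. arXiv:2009.02955, 2020.
\bibitem{Nak} Y. Nakatsukasa. Sharp error bounds for Ritz vectors and approximate singular vectors. arXiv:1810.02532, 2018.
\bibitem{NT} Y. Nakatsukasa and Z. Tang. Finding accurate eigenvalues and eigenvectors of positive semi-definite matrices given a subspace. arXiv:2605.05043, 2026.
\bibitem{PPV} C. C. Paige, B. N. Parlett, and H. A. van der Vorst. Approximate solutions and eigenvalue bounds from Krylov subspaces. \emph{Numer. Linear Algebra Appl.}, 2:115--133, 1995.
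\bibitem{Saad} Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. \emph{SIAM J. Numer. Anal.}, 17, 1980.
\bibitem{Wang} S. Wang, C. Zhang, H. Qian, and Z. Zhang. Improving the modified Nystr\"om method using spectral shifting. In \emph{KDD}, 2014.
\bibitem{Wein} H. F. Weinberger. Error bounds in the Rayleigh--Ritz approximation of eigenvectors. \emph{J. Res. Nat. Bur. Standards}, 64B, 1960.
\bibitem{WS} C. K. I. Williams and M. Seeger. Using the Nystr\"om method to speed up kernel machines. In \emph{Advances in Neural Information Processing Systems 13}, 2001.
\bibitem{ZDS} J. Zimmerling, V. Druskin, and V. Simoncini. Monotonicity, bounds and extrapolation of block-Gauss and Gauss--Radau quadrature for computing $B^T\phi(A)B$. arXiv:2407.21505, 2024.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:encl}}\label{app:encl}

We parametrize all admissible matrices, in the spirit of Krein's description of extensions~\cite{Krein}. Let $B$ be admissible. Since $(B-aI)S=Y_a$ and $g(B)=I-(b-a)(B-aI)^{-1}$, the matrix $Y_a$ has full rank and
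\begin{equation}\label{eq:cayley}
g(B)Y_a=Y_b .
\end{equation}
The first problem in~\eqref{eq:pencils} therefore gives the Ritz pairs of $g(B)$ on the range of $Y_a$. Let $\Lambda=\diag(\alpha_1,\dots,\alpha_l)$ list all its eigenvalues in descending order. We have $\alpha_m>0$ by~\eqref{eq:weak}, and $\lambda_{m+1}(g(B))<0$ by admissibility. By interlacing, $\lambda_m(g(B))>0$, and $\alpha_k<0$ for $k>m$.

Complete the $l$ Ritz vectors to an orthonormal basis of $\mathbb{R}^n$. In this basis, $g(B)$ has the form
\begin{equation}\label{eq:G}
G_\Delta=\begin{pmatrix}I\\F\end{pmatrix}\Lambda\begin{pmatrix}I\\F\end{pmatrix}^T-\begin{pmatrix}0&0\\0&\Delta\end{pmatrix},
\end{equation}
where $F=[f_1,\dots,f_l]\in\mathbb{R}^{(n-l)\times l}$ does not depend on $B$, by~\eqref{eq:cayley}. The matrix $-\Delta$ is the Schur complement of $\Lambda$, so counting negative eigenvalues gives $\Delta\succ0$.

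By~\eqref{eq:cayley}, $G_0=Y_bN^{-1}Y_b^T$, and the nonzero eigenpairs of this matrix are given by the second problem in~\eqref{eq:pencils}. By~\eqref{eq:G}, it has $m$ positive and $l-m$ negative eigenvalues. The enclosures follow from interlacing and from $G_\Delta\preceq G_0$.

Now assume~\eqref{eq:strong}. The two problems in~\eqref{eq:pencils} can be rewritten as
\begin{equation*}
(b-a)S^TY_ac=(1-\alpha)Y_a^TY_ac,\qquad (b-a)S^TY_bc=(\beta^{-1}-1)Y_b^TY_bc .
\end{equation*}
We have $S^TY_a\succ0$, and $S^TY_b$ has at least $m$ positive eigenvalues. Hence $\beta_1<1$, and $S^TY_b$ is invertible. Substituting in~\eqref{eq:nys} gives $A_aY_ac=g^{-1}(\alpha)Y_ac$ and $A_bY_bc=g^{-1}(\beta)Y_bc$, respectively. Negative values of $\alpha$ and $\beta$ give eigenvalues in $(a,b)$, and $A_\mu$ acts as $\mu I$ on the orthogonal complement of the range of $Y_\mu$. This proves the proposition.

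We will also need a converse: \emph{under~\eqref{eq:strong}, every $\Delta\succ0$ arises from an admissible matrix.} Indeed, $G_\Delta\preceq G_0\prec I$, and $G_\Delta$ has $n-m$ negative eigenvalues. Thus $B=aI+(b-a)(I-G_\Delta)^{-1}$ satisfies $g(B)=G_\Delta$ and both eigenvalue conditions. Finally, $(I-G_\Delta)Y_a=Y_a-Y_b=(b-a)S$ gives $BS=AS$.

\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

We show that the $i$th eigenvectors of the admissible matrices approximately fill an ellipsoid centered at $\widetilde w_i$. We work in the basis of~\eqref{eq:G}, and put
\begin{equation*}
d_k(\xi)=\frac{\alpha_k}{\alpha_k-\xi},\qquad T_\xi=I+\sum_{k=m+1}^ld_k(\xi)f_kf_k^T .
\end{equation*}
For $k>m$ and $\xi>0$, we have $d_k(\xi)=|\alpha_k|/(|\alpha_k|+\xi)\in(0,1)$. Consequently,
\begin{equation}\label{eq:Tmono}
T_{\xi'}\preceq T_\xi\preceq(\xi'/\xi)\,T_{\xi'},\qquad 0<\xi\le\xi' .
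\end{equation}

\paragraph{Step 1: the enclosures control $f_1,\dots,f_m$.}
We claim that for every $x\ne0$,
\begin{equation}\label{eq:residue}
\sum_{k=1}^m\frac{(f_k^Tx)^2}{x^TT_{\alpha_k}x}\le\eta .
\end{equation}
Assume $\norm{x}=1$, let $\varphi=F^Tx$, and let $\zeta_1\ge\dots\ge\zeta_l$ be the eigenvalues of $\Lambda(I+\varphi\varphi^T)$. They are the nonzero eigenvalues of the compression of $G_0$ to $\mathbb{R}^l\oplus\operatorname{span}(x)$. By Sylvester's law of inertia, $\zeta_k<0$ for $k>m$. By interlacing, $\alpha_k\le\zeta_k\le\beta_k$ for $k\le m$. It thus suffices to bound the left side of~\eqref{eq:residue} by $\prod_{k\le m}(\zeta_k/\alpha_k)-1$. Both quantities are continuous in $\Lambda$, so we may assume that the $\alpha_k$ are distinct.

The determinant formula for a rank-one update gives
\begin{equation*}
1+\sum_{k=1}^l\varphi_k^2d_k(\xi)=h_+(\xi)h_-(\xi),\qquad h_+(\xi)=\prod_{k\le m}\frac{\xi-\zeta_k}{\xi-\alpha_k},\qquad h_-(\xi)=\prod_{k>m}\frac{\xi-\zeta_k}{\xi-\alpha_k}.
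\end{equation*}
Expand $h_+=1+\sum_{k\le m}\pi_kd_k$ and $h_-=1+\sum_{k>m}\pi_kd_k$ in partial fractions. Comparing residues yields $\varphi_k^2=\pi_kh_-(\alpha_k)$ for $k\le m$, and $\varphi_k^2=\pi_kh_+(\alpha_k)$ for $k>m$. Now $h_->0$ on the positive axis, and $h_+\ge1$ on the negative axis. Hence all $\pi_k$ are nonnegative, and $\pi_k\le\varphi_k^2$ for $k>m$. It follows that $h_-(\xi)\le x^TT_\xi x$ for $\xi>0$. The left side of~\eqref{eq:residue} is therefore at most
\begin{equation*}
\sum_{k\le m}\pi_k=h_+(0)-1=\prod_{k\le m}\frac{\zeta_k}{\alpha_k}-1 .
\end{equation*}

\paragraph{Step 2: estimates on $[\alpha_i,\beta_i]$.}
Put $\theta=\kappa/(1-\kappa)$, $T=T_{\alpha_i}$ and $\norm{x}_T^2=x^TTx$. Note that $\eta_i\le\eta\le\kappa$. The interval $[\alpha_i,\beta_i]$ is disjoint from the other enclosures, because $(1+\eta)(1-\delta_i)<1$. In particular, $\lambda_i(B)$ is simple for admissible $B$, and $\beta_i$ is a simple eigenvalue of $G_0$.

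Let $\xi\in[\alpha_i,\beta_i]$ and $k\ne i$. Then $|\xi-\alpha_i|\le\eta\alpha_i\le\kappa|\alpha_k-\alpha_i|$, both for $k\le m$ and for $k>m$. Therefore
\begin{equation}\label{eq:d}
|d_k(\xi)-d_k(\alpha_i)|\le\theta\,|d_k(\alpha_i)| .
\end{equation}
By~\eqref{eq:Tmono} and~\eqref{eq:residue}, $\sum_{k\le m}\min(1,\alpha_k/\alpha_i)(f_k^Tx)^2\le\eta\norm{x}_T^2$. Also, $|d_k(\alpha_i)|\le\min(1,\alpha_k/\alpha_i)/\delta_i$ for $k\le m$, $k\ne i$. Hence
\begin{equation}\label{eq:head}
\sum_{k\le m,\,k\ne i}|d_k(\alpha_i)|(f_k^Tx)^2\le\kappa\norm{x}_T^2,\qquad
\sum_{k\le m,\,k\ne i}d_k(\alpha_i)^2(f_k^Tx)^2\le\frac{\eta}{\delta_i^2}\norm{x}_T^2 .
\end{equation}
Define $M_\xi=I+\sum_{k\le l,\,k\ne i}d_k(\xi)f_kf_k^T$. By~\eqref{eq:d}, \eqref{eq:head} and $(1+\theta)\kappa=\theta$, we have $-\theta T\preceq M_\xi-T_\xi\preceq\theta T$. By~\eqref{eq:Tmono}, $(1-\theta)T\preceq T_\xi\preceq T$. Thus
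\begin{equation}\label{eq:M}
(1-2\theta)T\preceq M_\xi\preceq(1+\theta)T .
\end{equation}
Define also the linear map $L_\xi x=(c,x)\in\mathbb{R}^l\oplus\mathbb{R}^{n-l}$, where $c_i=0$ and $c_k=-d_k(\xi)f_k^Tx$ for $k\ne i$. Its range is orthogonal to $w_i^a$. Let $L=L_{\alpha_i}$ and $\omega=\max_{\norm{x}_T=1}\norm{Lx}$. By~\eqref{eq:d}, \eqref{eq:head}, and $d_k^2\le d_k$ for $k>m$,
\begin{equation}\label{eq:L}
\norm{(L_\xi-L)x}\le\theta\omega\norm{x}_T,\qquad \omega^2\le1+\eta/\delta_i^2 .
\end{equation}

\paragraph{Step 3: the eigenvector equations.}
Let $\Delta\succeq0$ and $\xi\in[\alpha_i,\beta_i]$. By~\eqref{eq:G}, $G_\Delta(c,x)=\xi(c,x)$ is equivalent to
\begin{equation}\label{eq:eig0}
\Lambda(c+F^Tx)=\xi c,\qquad \xi(Fc-x)=\Delta x .
\end{equation}
The rows $k\ne i$ of the first equation say that $(c,x)=c_iw_i^a+L_\xi x$. The second equation then reads $\xi(c_if_i-M_\xi x)=\Delta x$. If $c_i=0$, then $x=0$ because $M_\xi\succ0$, and the whole vector vanishes. So every eigenvector can be scaled to have $c_i=1$, and the eigenvectors scaled in this way are exactly the vectors $w_i^a+L_\xi x$ with
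\begin{equation}\label{eq:eig}
\xi=\alpha_i(1+f_i^Tx),\qquad \xi(f_i-M_\xi x)=\Delta x .
\end{equation}
Taking $\Delta=0$ and $\xi=\beta_i$ shows that~\eqref{eq:two} is well defined, and that
\begin{equation}\label{eq:xb}
\widetilde w_i=w_i^a+\tfrac12L_{\beta_i}x_b,\qquad x_b=M_{\beta_i}^{-1}f_i,\qquad \eta_i=f_i^Tx_b .
\end{equation}
Let $x_0=\frac12T^{-1}f_i$, $r=\norm{x_0}_T$ and $\nu=1/(1-2\theta)$. Then $\frac12x_b=M_{\beta_i}^{-1}Tx_0$. The matrix $M_{\beta_i}^{-1}T$ is self-adjoint in the $T$ inner product, and by~\eqref{eq:M} its spectrum lies in $[(1+\theta)^{-1},\nu]$. Hence
\begin{equation}\label{eq:center}
\norm{\tfrac12x_b}_T\le\nu r,\qquad \norm{\tfrac12x_b-\nu x_0}_T\le3\theta\nu r,\qquad \frac{4r^2}{1+\theta}\le\eta_i\le4\nu r^2 .
\end{equation}

\paragraph{Step 4: the upper bound.}
Let $B$ be admissible, and write its $i$th eigenvector as $w_i^a+L_\xi x$. By~\eqref{eq:eig} and $\Delta\succ0$, we have $x^TM_\xi x\le f_i^Tx$. By~\eqref{eq:M}, $\norm{x}_T^2\le2\nu x_0^TTx$, that is, $\norm{x-\nu x_0}_T\le\nu r$. Since $\norm{\widetilde w_i}\ge1$, equations~\eqref{eq:L}, \eqref{eq:xb} and~\eqref{eq:center} give
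\begin{align}
\sin\angle(w_i(B),\widetilde w_i)&\le\norm{L_\xi x-\tfrac12L_{\beta_i}x_b}
\le\omega\big(\norm{x-\tfrac12x_b}_T+\theta\norm{x}_T+\theta\norm{\tfrac12x_b}_T\big)\notag\\
&\le\omega\nu r\,(1+3\theta+2\theta+\theta)=\frac{1+5\kappa}{1-3\kappa}\,\omega r .\label{eq:U}
\end{align}

\paragraph{Step 5: the lower bound.}
Assume~\eqref{eq:strong}. We show that
\begin{equation}\label{eq:Lo}
\opt_i\ge(1-4\kappa)\,\omega r .
\end{equation}
We may assume $r>0$. Choose $y$ with $\norm{y}_T=1$ and $\norm{Ly}=\omega$. For $0<r'<r$, put $x_\pm=(x_0\pm r'y)/(1+\theta)$. Each $x\in\{x_+,x_-\}$ satisfies
\begin{equation*}
f_i^Tx-(1+\theta)\norm{x}_T^2=\frac{r^2-r'^2}{1+\theta}>0,\qquad 0<f_i^Tx\le\frac{4r^2}{1+\theta}\le\eta_i .
\end{equation*}
Thus $\xi=\alpha_i(1+f_i^Tx)$ lies in $[\alpha_i,\beta_i]$, and by~\eqref{eq:M} the vector $z=\xi(f_i-M_\xi x)$ satisfies $x^Tz>0$. The matrix
\begin{equation*}
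\Delta=\frac{zz^T}{x^Tz}+I-\frac{xx^T}{x^Tx}
\end{equation*}
is positive definite and satisfies~\eqref{eq:eig}. By the converse in Appendix~\ref{app:encl}, $w_i^a+L_\xi x$ is an eigenvector of an admissible matrix. It is the $i$th one, since $\xi$ lies in no other enclosure.

Denote the two eigenvectors obtained by $w_i^a+u_\pm$. By~\eqref{eq:L},
\begin{equation*}
\norm{u_\pm}\le2\omega r,\qquad \norm{u_+-u_-}\ge\frac{2\omega r'-4\theta\omega r}{1+\theta},
\end{equation*}
and the last expression tends to $2(1-3\kappa)\omega r$ as $r'\to r$. Since $u_\pm\perp w_i^a$, the parallelogram spanned by the two eigenvectors has area at least $\norm{u_+-u_-}$. By~\eqref{eq:L} and~\eqref{eq:center}, the product of their lengths is at most
\begin{equation*}
1+4\omega^2r^2\le1+(1+\theta)(\kappa+\kappa^2)=\frac{1+\kappa^2}{1-\kappa}.
\end{equation*}
The sine of their angle is the area divided by this product, and it is at most $2\opt_i$ by the triangle inequality. As $(1-3\kappa)(1-\kappa)\ge(1-4\kappa)(1+\kappa^2)$, we obtain~\eqref{eq:Lo}.

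\paragraph{Step 6: the constants.}
For $0\le\kappa\le1/20$,
\begin{equation*}
\frac{1+5\kappa}{(1-3\kappa)\sqrt{1-\kappa}}\le1+11\kappa,\qquad \frac{1+5\kappa}{(1-3\kappa)(1-4\kappa)}\le1+17\kappa .
\end{equation*}
Indeed, the left sides are convex, having power series with nonnegative coefficients, and the inequalities hold at both endpoints. The first inequality, together with~\eqref{eq:U}, \eqref{eq:L} and $4r^2\le\eta_i/(1-\kappa)$, gives~\eqref{eq:upper}. The second, together with~\eqref{eq:U} and~\eqref{eq:Lo}, gives~\eqref{eq:ratio}.

If $l=m$, then $T=I$ and $\norm{Lx}\ge\norm{x}_T$. If $n>2l$, there is $x\ne0$ with $F^Tx=0$, for which $\norm{Lx}=\norm{x}_T$. In both cases $\omega\ge1$. Then~\eqref{eq:lower} follows from~\eqref{eq:Lo} and $4r^2\ge\eta_i/\nu\ge(1-2\kappa)^2\eta_i$.

\section{Proof of Proposition~\ref{prop:cluster}}\label{app:cluster}

Write $G=g(A)=W\Xi W^T-W_\perp\Gamma W_\perp^T$, where $W_\perp=[w_{m+1},\dots,w_n]$ and $\Xi$, $\Gamma$ are positive diagonal matrices. Let $\Lambda_a=\diag(\alpha_1,\dots,\alpha_m)$ and $\Lambda_b=\diag(\beta_1,\dots,\beta_m)$. Since $N=Y_a^TGY_a=Y_b^TG^{-1}Y_b$, we have
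\begin{equation}\label{eq:ritz}
W_a^TGW_a=\Lambda_a,\qquad W_b^TG^{-1}W_b=\Lambda_b^{-1}.
\end{equation}
We repeatedly use that $\sum_j(x_j-1)\le\prod_jx_j-1$ when all $x_j\ge1$. Define
\begin{equation*}
U_1=W_\perp^TW_a,\qquad U_2=\Gamma^{1/2}U_1\Lambda_a^{-1/2},\qquad U_3=W_\perp^TW_b,\qquad U_4=\Gamma^{-1/2}U_3\Lambda_b^{1/2},
\end{equation*}
as well as $Z=W^TW_a$ and $\bar Z=\Xi^{1/2}Z\Lambda_a^{-1/2}$. Then $Z^TZ=I-U_1^TU_1$, and $\bar Z^T\bar Z=I+U_2^TU_2$ by~\eqref{eq:ritz}. In particular, $Z$ is invertible. Taking determinants, and arguing in the same way for $W_b$ and $G^{-1}$, we get
\begin{equation*}
\frac{\det\Xi}{\det\Lambda_a}=\frac{\det(I+U_2^TU_2)}{\det(I-U_1^TU_1)},\qquad
\frac{\det\Lambda_b}{\det\Xi}=\frac{\det(I+U_4^TU_4)}{\det(I-U_3^TU_3)} .
\end{equation*}
The product of the left sides is $1+\eta$. Hence $\sum_{j=1}^4\norm{U_j}_F^2\le\eta$.

Let $X=W_a^TW_b$. From $G_0\preceq W_b\Lambda_bW_b^T$ and $W_a^TG_0W_a=\Lambda_a$, we get $\Lambda_a\preceq X\Lambda_bX^T$. Thus $X$ is invertible, the matrix $Q=\Lambda_b^{-1/2}X^{-1}\Lambda_a^{1/2}$ satisfies $\norm{Q}\le1$, and $(\det X)^{-2}\le1+\eta$. As $\norm{X}\le1$, the last inequality gives
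\begin{equation}\label{eq:X}
\norm{X^{-1}}^2\le1+\eta,\qquad \norm{X^{-1}}_F^2-m\le\eta .
\end{equation}
Since $\tr(U_1^TU_3X^{-1})=\tr(U_2^TU_4Q)$,
\begin{equation*}
4\norm{W_\perp^T\widehat W}_F^2=\norm{U_1+U_3X^{-1}}_F^2\le\norm{U_1}_F^2+(1+\eta)\norm{U_3}_F^2+2\norm{U_2}_F\norm{U_4}_F\le\eta(1+\eta).
\end{equation*}
Because $W_a^T\widehat W=I$, all singular values of $\widehat W$, and of each $\widehat W_J$, are at least $1$. This proves~\eqref{eq:space}.

For~\eqref{eq:cluster}, let $J'=\{1,\dots,m\}\setminus J$. By the same bound on the singular values,
\begin{equation}\label{eq:three}
\norm{\sin\Theta(W_J,\widehat W_J)}_F\le\norm{W_\perp^T\widehat W}_F+\norm{W^T(\widehat W-W_a)}_F+\Big(\sum_{k\in J',\,j\in J}Z_{kj}^2\Big)^{1/2}.
\end{equation}
The first term is at most $\frac12(\sqrt\eta+\eta)$. The columns of $\widehat W-W_a$ are orthogonal to those of $W_a$, and $\norm{\widehat W-W_a}_F\le\frac12\sqrt\eta$ by~\eqref{eq:X}. Since $\norm{W^T(I-W_aW_a^T)}=\norm{U_1}\le\sqrt\eta$, the second term is at most $\eta/2$.

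For the third term, fix $k\in J'$ and $j\in J$, and put $p=(\Xi_{kk}/\alpha_j)^{1/2}$. By the definition of $\bar Z$,
\begin{equation*}
(p^2-1)Z_{kj}=p\,(\bar Z-\bar Z^{-T})_{kj}+(Z^{-T}-Z)_{kj}.
\end{equation*}
By Proposition~\ref{prop:encl}, $|p^2-1|/\max(1,p)\ge\rel(\Xi_{kk},\alpha_j)\ge\delta_J-\eta\ge\delta_J/2$. The singular values of $\bar Z$ and $Z^{-1}$ are at least $1$, and $x-x^{-1}\le x^2-1$ for $x\ge1$. Therefore
\begin{equation*}
\norm{\bar Z-\bar Z^{-T}}_F+\norm{Z^{-T}-Z}_F\le\frac{(\det\bar Z)^2}{(\det Z)^2}-1\le\eta .
\end{equation*}
The third term in~\eqref{eq:three} is thus at most $2\eta/\delta_J$, and~\eqref{eq:cluster} follows from $\delta_J\le1$.

Finally, let $l=m$ and assume~\eqref{eq:strong}. In the basis of~\eqref{eq:G}, the ranges of $W_a$ and $W_b$ are those of $\binom I0$ and $\binom IF$, and $1+\eta=\det(I+F^TF)$. Consider the admissible matrices with $\Delta=\tau I$. Their leading eigenspaces tend to the range of $W_b$ as $\tau\to0$, by continuity. They tend to the range of $W_a$ as $\tau\to\infty$, by the second equation in~\eqref{eq:eig0}. If $\sigma_j$ are the singular values of $F$, then
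\begin{equation*}
\norm{\sin\Theta(W_a,W_b)}_F^2=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}\ge1-\prod_j\frac1{1+\sigma_j^2}=\frac{\eta}{1+\eta},
\end{equation*}
and the triangle inequality gives the lower bound.

\section{Proof of Proposition~\ref{prop:order}}\label{app:order}

We use a Schur complement argument of the kind found in~\cite{Mat}. Complete $V$ to an orthogonal matrix $[V,V_\perp]$, and put $H=V^TAV$, $R=V_\perp^TAV=V_\perp^TEV$ and $D=V_\perp^TAV_\perp$. Then $\norm{R}\le\varepsilon$ and $\lambda_i(H)\ge t_i-\varepsilon\ge b+2\varepsilon$. By interlacing, \eqref{eq:strong} holds.

For $\mu\in\{a,b\}$, the identity $A_\mu S=AS$ shows that in this basis
\begin{equation*}
A_\mu=\begin{pmatrix}H&R^T\\R&D_\mu\end{pmatrix}.
\end{equation*}
By Proposition~\ref{prop:encl}, $A_\mu\succeq aI$, and $A_\mu-bI$ has only $m$ positive eigenvalues. The Schur complement of $H-bI$ in $A_\mu-bI$ is therefore negative semidefinite, and
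\begin{equation*}
aI\preceq D_\mu\preceq bI+R(H-bI)^{-1}R^T\preceq(b+\varepsilon)I .
\end{equation*}
The range of $S$ contains that of $V_\perp D^jR$ for $0\le j\le q-2$. By induction, $D_\mu^jR=D^jR$ for $j\le q-1$. Hence $R^TP(D_a)R=R^TP(D_b)R$ for every polynomial $P$ of degree at most $2q-2$.

For $s>b+\varepsilon$, let $H_\mu(s)=H+R^T(sI-D_\mu)^{-1}R$. Taking $P$ to be the best approximation in~\eqref{eq:cheb}, we get
\begin{equation*}
\norm{H_b(s)-H_a(s)}\le2\varepsilon^2\,\cE_{2q-2}(s;a,b+\varepsilon).
\end{equation*}
The matrix $A_\mu-sI$ is congruent to the direct sum of $H_\mu(s)-sI$ and the negative-definite matrix $D_\mu-sI$. Since $s_i^b\ge s_i^a\ge\lambda_i(H)>b+\varepsilon$, it follows that $s_i^\mu=\lambda_i(H_\mu(s_i^\mu))$. As $H_b(s)$ decreases in $s$,
\begin{equation}\label{eq:width}
s_i^b-s_i^a\le\lambda_i(H_b(s_i^a))-\lambda_i(H_a(s_i^a))\le2\varepsilon^2\,\cE_{2q-2}(t_i-\varepsilon;a,b+\varepsilon)=2\varepsilon^2\,\cE_{2q-2}(t_i;a_0,\bar b).
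\end{equation}
The right side equals $2\varepsilon\rho_i^{\,q-1}e_i$, and $s_i\in[s_i^a,s_i^b]$. This proves the eigenvalue bound. Next, $b-a\le\bar b-a_0$, $s_i^b-a\ge t_i-a_0$ and $s_i^a-b\ge t_i-\bar b$. By~\eqref{eq:width},
\begin{equation*}
\eta_i=\frac{(b-a)(s_i^b-s_i^a)}{(s_i^b-a)(s_i^a-b)}\le2\,\cE_0(t_i;a_0,\bar b)\cdot2\varepsilon^2\,\cE_{2q-2}(t_i;a_0,\bar b)=4e_i^2 .
\end{equation*}
Thus $\eta\le\exp(4\bar e^2)-1\le4\bar e^2\exp(4\bar e^2)$, and~\eqref{eq:space} gives the last bound in~\eqref{eq:apriori}.

Now suppose that $\bar e^2\le\gamma_i/100$. Then $\bar e^2\le0.01$, so $\eta\le4.1\,\bar e^2$. For $j<k\le m$, Proposition~\ref{prop:encl} gives $\alpha_k/\alpha_j\le(1+\eta)g(s_k)/g(s_j)$. Hence $\delta_i\ge\gamma_i-\eta\ge0.959\,\gamma_i$, and
\begin{equation*}
\kappa\le4.3\,\bar e^2/\gamma_i<1/20,\qquad \eta/\delta_i^2\le5\,\bar e^2/\gamma_i^2 .
\end{equation*}
Since $A$ is admissible, \eqref{eq:main} follows from~\eqref{eq:upper} and~\eqref{eq:ratio}.

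\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Write $\cE_d=\cE_d(t_i;a_0,b_0)$. By the alternation theorem, the error of the best approximation of degree $2q-2$ to $1/(t_i-x)$ takes the values $\pm\cE_{2q-2}$ alternately at $2q$ points of $[a_0,b_0]$. The divided difference at these points has coefficients of alternating signs, and it annihilates polynomials of degree at most $2q-2$. After scaling, it is a difference $\nu_+-\nu_-$ of two probability measures with $q$ atoms each. These measures have the same moments up to order $2q-2$, and
\begin{equation*}
\int\frac{d\nu_+(x)}{t_i-x}-\int\frac{d\nu_-(x)}{t_i-x}=2\,\cE_{2q-2}.
\end{equation*}
Let $J_\pm$ be their $q\times q$ Jacobi matrices. The moments up to order $2q-2$ determine all entries except the last diagonal one, so $J_+$ and $J_-$ differ only there.

Let $A'_\pm=\diag(t_1,\dots,t_m)\oplus J_\pm\oplus a_0I$. Let $E$ have the entry $\varepsilon'=\varepsilon-\varepsilon^2$ in positions $(i,m+1)$ and $(m+1,i)$, and zeros elsewhere. Put $A_\pm=A'_\pm+E$, and take $A'=A'_+$. The range of $S$ is spanned by the first $l=m+q-1$ coordinate vectors, on which $A_+$ and $A_-$ agree. Both matrices are therefore admissible.

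For small $\varepsilon$, the eigenvalue $\lambda_i(A_\pm)$ is the solution near $t_i$ of $s=t_i+\varepsilon'^2\int(s-x)^{-1}d\nu_\pm(x)$. Hence $\lambda_i(A_+)-\lambda_i(A_-)=(2+o(1))\,\varepsilon^2\cE_{2q-2}$. Between these two eigenvalues, $g'/g=(2+o(1))\,\cE_0$. By Proposition~\ref{prop:encl},
\begin{equation*}
\eta_i\ge\frac{g(\lambda_i(A_+))}{g(\lambda_i(A_-))}-1=(4+o(1))\,\varepsilon^2\cE_0\,\cE_{2q-2}=(4+o(1))\,e_i^2 .
\end{equation*}
We have $n>2l$, and $\kappa\to0$ by Appendix~\ref{app:order}. The claim now follows from~\eqref{eq:lower}.

\section{Proofs of Propositions~\ref{prop:nys} and~\ref{prop:cols}}\label{app:nys}

We begin with Proposition~\ref{prop:nys}, in the notation of Appendix~\ref{app:opt}. Consider the $i$th eigenvector of the admissible matrix with $\Delta=\tau I$. By~\eqref{eq:eig}, it tends to $w_i^a$ as $\tau\to\infty$. Thus, for every $y$,
\begin{equation*}
\err_i(w_i^a)\le\err_i(y)+\sin\angle(y,w_i^a)\le2\err_i(y),
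\end{equation*}
which is the first claim. As $\tau\to0$, the direction of the same eigenvector tends to that of $w_i^b$, because $\beta_i$ is simple. Hence $\err_i(w_i^a)\ge\sin\angle(w_i^a,w_i^b)$. If $l=m$, then $T=I$, and~\eqref{eq:M} and~\eqref{eq:xb} give
\begin{equation*}
\tan^2\angle(w_i^a,w_i^b)=\norm{L_{\beta_i}x_b}^2\ge\norm{x_b}^2\ge\frac{x_b^TM_{\beta_i}x_b}{1+\theta}=(1-\kappa)\eta_i .
\end{equation*}
Since $\eta_i\le\kappa$, the squared sine is at least $(1-\kappa)\eta_i/(1+\kappa)\ge(1-\kappa)^2\eta_i$.

For Proposition~\ref{prop:cols}, let $C=KS=Y_a$ and $P=C(C^TC)^{-1/2}$. By~\eqref{eq:cayley}, whose derivation does not use~\eqref{eq:weak},
\begin{equation*}
g(K)P=P-bS(C^TC)^{-1/2}.
\end{equation*}
Thus $P^Tg(K)P\succeq(1-b/\sigma)I$, which proves~\eqref{eq:weak} and $\alpha_m\ge1-b/\sigma$. The same identity gives
\begin{equation*}
\norm{F\Lambda}=\norm{(I-PP^T)g(K)P}\le\frac b\sigma\,\norm{(I-PP^T)S}.
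\end{equation*}
The ranges of $P$ and $S$ have equal dimensions, and $(I-SS^T)C=(K-K^s)S$. Therefore
\begin{equation*}
\norm{(I-PP^T)S}=\norm{(I-SS^T)P}\le\min\{1,\norm{K-K^s}/\sigma\}.
\end{equation*}
Finally, $\beta_i=\lambda_i\big(\Lambda^{1/2}(I+F^TF)\Lambda^{1/2}\big)\le(1+\norm{F}^2)\alpha_i$. Hence $\sqrt{\eta_i}\le\norm{F}\le\norm{F\Lambda}/\alpha_m$, and the stated bound follows.

\end{document}
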